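# Selecting a Stationary Point in a Parallel Framework with Biased Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be an $L$-smooth function with initial gap at most $\Delta$. Let $G(\xi,x)$ be a stochastic gradient with bias at most $\beta$ and variance at most $\sigma^2$, whose mean has inner product at least $\lambda\|\nabla F(x)\|^2$ with $\nabla F(x)$. For such gradients, Fu's parallel framework has a convergence bound that carries the factor $1/\delta$ of Markov's inequality. Fu leaves open what a selection step based on function values can achieve.

We determine how many rounds $p$ processors need to return a point with $\|\nabla F(x)\|\le\epsilon$ with probability $1-\delta$, when $\epsilon$ is small compared with $\beta$ and $\sqrt{L\Delta}$. Define
$$
T_*=\frac{L\Delta}{\lambda^2\epsilon^4}\left(\epsilon^2+\beta^2+\frac{\sigma^2}{p}\right),\qquad
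\tau_*=\frac{\lambda\epsilon^3}{L\beta}.
$$
If function values are unavailable, or may be wrong by a large constant times $\tau_*$, the optimal number of rounds is $\Theta(T_*/\delta^2)$. Thus no algorithm improves on a random iterate of SGD analyzed by Markov's inequality. If their error is a small constant times $\tau_*$, then $O(T_*)$ rounds suffice even for exponentially small $\delta$. With unbiased values of variance $\nu^2$, amplifying the confidence takes on the order of $(\nu/\tau_*)^2\log(1/\delta)$ evaluations, which grows as $\epsilon^{-6}$.

## 1. Introduction

Stochastic gradient descent (SGD) [13] finds an $\epsilon$-stationary point of a smooth nonconvex function with $O(\epsilon^{-4})$ unbiased gradients [11]. This guarantee holds in expectation for a random iterate. Markov's inequality turns it into a guarantee with failure probability $\delta$, at a cost of $O(\epsilon^{-4}\delta^{-2})$ gradients.

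The factor $\delta^{-2}$ is normally easy to remove. Ghadimi and Lan [11] generate $O(\log(1/\delta))$ candidates and estimate the gradient at each one. The same validation step underlies the parameter-free method of Attia and Koren [4]. The choice of output does matter: Drori and Shamir [9] show that, for a wide class of methods, a fixed combination of the iterates has no useful dimension-free guarantee.

SGD also converges when the mean of the oracle is only positively aligned with the gradient. This condition goes back to Polyak and Tsypkin [12], and Demidovich et al. [8] compare many versions of it. Bottou, Curtis and Nocedal [6] further assume that the norm of the mean is comparable to $\|\nabla F\|$, which keeps validation possible. Without that assumption, the mean can be large at a stationary point.

The basic lower bounds are due to Carmon et al. [7] for exact gradients and to Arjevani et al. [2] for unbiased ones. Shyam and Bullins [14] treat bounded bias without alignment and match the upper bounds of [1]. These lower bounds concern constant confidence and, in the biased case, accuracy no finer than the bias. Methods that use inexact function values are surveyed in [5].

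Fu [10] runs static SGD with aligned gradients on $p$ processors. He proves that, with probability $1-\delta$, some iterate satisfies $\|\nabla F(x)\|^2\le U/(\delta\sqrt T)$, where $U$ depends on the problem parameters and a step-size factor. He also proposes a refined framework in which a function Select(.) evaluates $F$ to choose new starting points. Its implementation and analysis are left open.

### 1.1 Our Contributions

We study what such a framework can achieve when it must return a point. Our lower bounds allow arbitrary randomized algorithms, free communication, and knowledge of all parameters. They therefore cover every schedule, restart rule and selection function.

Assume $\beta\ge C\epsilon$ and $L\Delta\ge C\epsilon^2$. Throughout, $C$ and $c$ denote large and small positive absolute constants.

| Function values | Cost of returning one $\epsilon$-stationary point |
|---|---|
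| None, or error bound $\tau\ge C\tau_*$ | $\Theta(T_*/\delta^2)$ rounds |
| Error bound $0<\tau\le c\tau_*$ | $\Theta(T_*)$ rounds, for $\delta\ge e^{-L\Delta/\epsilon^2}$ |
| Unbiased, with variance $\nu^2$ | $T_*\delta^{-2+o(1)}$ rounds, unless $\Omega((\nu/\tau_*)^2\log(1/\delta))$ values are used |

Our selection function attains the number of values in the last row, up to an additive $O(\frac{\beta}{\lambda\epsilon}\log(1/\delta))$. To our knowledge, the threshold $\tau_*$ and the lower bound $\delta^{-2}$ for all algorithms are both new.

Fu's theorem concerns the best of all iterates, so we also consider algorithms that return a list of $k$ points. We prove a lower bound of $\Omega(T_*\delta^{-2/k})$ rounds when $\tau\ge Ck\tau_*$ and $L\Delta\ge Ck\epsilon^2$. This number of rounds is attained by $k$ independent runs executed side by side.

### 1.2 Organization of This Paper

Section 2 explains the main ideas, and Section 3 defines the model. Section 4 gives the upper bounds, including the selection function. Section 5 proves the lower bounds. Section 6 combines them and applies them to Fu's framework. Section 7 lists open questions.

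## 2. Overview of Our Method

Suppose $\|\nabla F(x)\|$ is slightly above $\epsilon$. It then stays above $\epsilon/2$ within distance $\epsilon/(2L)$ of $x$. The mean of the oracle moves us at speed $O(\beta)$ and decreases $F$ at rate $\Omega(\lambda\epsilon^2)$. So $F$ drops by order $\tau_*$ before we leave this ball. Our selection function measures this drop and accepts a point only if the drop is small. The idea is related to the sufficient-decrease test of Armijo [3], applied here to a block of SGD steps.

The lower bound hides large gradients in places where the drop is only of order $\tau_*$. We add a coordinate $y$ in which the oracle always reports the constant $\beta/4$. A random fraction of order $\delta$ of the $y$-axis is marked. On the marked part, $F$ has a gradient of order $\epsilon$ in a random direction that the oracle omits. Alignment is restored by giving $F$ a slope of order $\lambda\epsilon^2/\beta$ in $y$.

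To keep $F$ bounded below, the unmarked part has a slope of the opposite sign, smaller by a factor $\delta$. The result is a sawtooth of height $O(\tau_*)$, which inaccurate values cannot detect.

The reversed slope violates alignment by about $\delta\lambda\epsilon^2$. We compensate in separate coordinates, using a hard function of the type introduced in [7]. This function needs a slope of only $\gamma\approx\delta\lambda\epsilon^2/\beta$, so it lasts for $L\Delta/\gamma^2$ rounds. During that time the algorithm learns nothing about the marks, and its output is marked with probability of order $\delta$.

## 3. A Parallel Model with Function Values

Fix $L,\Delta>0$, $\lambda\in(0,1]$, $\beta,\sigma,\nu\ge0$ and $\tau\in[0,\infty]$. The starting point is $x_0=0$.

**Definition 1.** An *instance* consists of a function $F:\mathbb R^d\to\mathbb R$, in any dimension $d$, and two oracles. The gradient of $F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$. The gradient oracle $G(\xi,x)$, with mean $\bar G(x)$, and the value oracle $V(\xi,x)$ satisfy, for every $x$,
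$$
\langle\bar G(x),\nabla F(x)\rangle\ge\lambda\|\nabla F(x)\|^2,\tag{1}
$$
$$
\|\bar G(x)-\nabla F(x)\|\le\beta,\qquad \mathbb E\|G(\xi,x)-\bar G(x)\|^2\le\sigma^2,\tag{2}
$$
$$
|\mathbb EV(\xi,x)-F(x)|\le\tau,\qquad \operatorname{Var}V(\xi,x)\le\nu^2.\tag{3}
$$
Each query uses fresh randomness. The case $\tau=\infty$ describes algorithms without function values.

Fu's $(\lambda,\sigma_0,\sigma_1)$-model consists of (1) and
$$
\mathbb E\|G(\xi,x)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^2.\tag{4}
$$
Condition (2) implies (4) with $\sigma_0^2=\beta^2+\sigma^2$ and any $\sigma_1\ge0$. Our lower bounds therefore hold in his model.

**Definition 2.** An algorithm with $p$ processors makes at most $p$ queries per round. These may depend on all earlier answers and on random bits. The algorithm is *$(\epsilon,\delta,k)$-correct* if, on every instance, it returns at most $k$ points and, with probability at least $1-\delta$, one of them has gradient norm at most $\epsilon$. Its costs $T$ and $Q$ are the suprema, over instances, of the expected numbers of rounds and of value queries.

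We assume $\epsilon^2\le L\Delta$ and $0<\delta<1/2$, and write
$$
W=\epsilon^2+\beta^2+\frac{\sigma^2}{p},\qquad
T_*=\frac{L\Delta W}{\lambda^2\epsilon^4},\qquad
\tau_*=\frac{\lambda\epsilon^3}{L\beta}.
$$

## 4. Upper Bounds in the Parallel Model

### 4.1 A Static Gradient Method

The first bound is the standard analysis of SGD [6, 10, 11]. We include it for comparison.

**Proposition 3.** *There is an $(\epsilon,\delta,1)$-correct algorithm that takes $\lceil16T_*/\delta^2\rceil$ rounds and uses no function values.*

**Proof.** Averaging $p$ answers gives an oracle that satisfies (1) and $\mathbb E\|G\|^2\le2\|\nabla F\|^2+2W$. For $h\le\lambda/(2L)$, smoothness gives
$$
\mathbb EF(x-hG)\le F(x)-\tfrac12h\lambda\|\nabla F(x)\|^2+Lh^2W.
$$
Run $T=\lceil16T_*/\delta^2\rceil$ steps with $h=\sqrt{\Delta/(LWT)}$, which is at most $\lambda/(2L)$. A uniformly random iterate satisfies
$$
\mathbb E\|\nabla F\|^2\le\frac{2\Delta}{h\lambda T}+\frac{2LhW}{\lambda}=4\epsilon^2\sqrt{T_*/T}\le\delta\epsilon^2.
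$$
Markov's inequality completes the proof. ∎

With $kp$ processors, $k$ independent runs give an $(\epsilon,\delta,k)$-correct algorithm that takes $\lceil16T_*\delta^{-2/k}\rceil$ rounds.

### 4.2 A Selection Function

We first work in Fu's full model, assuming (1), (3) and (4). Set
$$
S=\sigma_0+(1+\sigma_1)\epsilon,\qquad \Lambda=\frac{S}{\lambda\epsilon},\qquad \theta=\frac{\lambda\epsilon^3}{50LS},
$$
$$
K=\lceil200\Lambda\rceil,\quad h=\frac{\epsilon}{50LSK},\quad r=200K,\quad
J=\left\lceil\frac{4000\Delta}{\theta}\right\rceil,\quad m=\left\lceil1+\frac{2\cdot10^6\nu^2}{r\theta^2}\right\rceil.
$$
Note that $\theta=Kh\lambda\epsilon^2$.

**Algorithm** Block$(x)$

1. Let $y=x$.
2. Repeat $K$ times: let $y=y-hG(\xi,y)$, and if $\|y-x\|>\epsilon/(2L)$, leave the loop. In that case the block *escapes*.
3. Return $y$.

**End of Algorithm**

**Algorithm** Test$(x)$

1. Run Block$(x)$ independently $r$ times.
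2. For each endpoint $y$, estimate $F(x)-F(y)$ by averaging $m$ fresh values at $x$ and $m$ at $y$.
3. Pass if at most $r/2$ blocks escaped and the average of the $r$ estimates is at most $\theta/16$.

**End of Algorithm**

**Algorithm** Select-SGD$(x_0,\delta)$

For stages $i=1,2,\ldots$:

1. Choose $I$ uniformly from $\{0,\ldots,J-1\}$. Starting at $x_0$, apply Block $I$ times in succession to obtain a candidate $x$.
2. Run Test$(x)$ independently $\ell_i=\lceil8\ln(2^i/\delta)\rceil$ times.
3. If more than half of the tests pass, return $x$.

**End of Algorithm**

Lemma 4 splits the decrease in one block into a drift, a martingale and a remainder.

**Lemma 4.** *Let $w=\max\{1,\|\nabla F(x)\|/\epsilon\}$. Suppose Block$(x)$ makes $n$ steps and ends at $y$, and put $f=\mathbb E[n]/K$. Then $F(x)-F(y)=A+M+B$, where:*

1. *$A\ge0$, and $A\ge\theta w^2n/(4K)$ if $\|\nabla F(x)\|>\epsilon$;*
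2. *$\mathbb EM=0$ and $\mathbb EM^2\le(9/4)^2\theta^2w^4\Lambda^2/K$;*
3. *$\mathbb E|B|\le\theta w^2f/8000$.*

*Moreover, the block escapes with probability at most $3wf/50$.*

**Proof.** Let $y_0,\ldots,y_{n-1}$ be the queries and $G_0,\ldots,G_{n-1}$ the answers. Each query lies within $\epsilon/(2L)$ of $x$, so $\|\nabla F(y_j)\|\le\frac32w\epsilon$. By (4), the conditional second moment of $\|G_j\|$ is at most $(\frac32wS)^2$. Define
$$
A=h\sum_{j<n}\langle\nabla F(y_j),\bar G(y_j)\rangle,\qquad
M=h\sum_{j<n}\langle\nabla F(y_j),G_j-\bar G(y_j)\rangle.
$$
If $\|\nabla F(x)\|>\epsilon$, then $\|\nabla F(y_j)\|\ge w\epsilon/2$. Item 1 now follows from (1).

The event $\{j<n\}$ is determined before $G_j$ is drawn. So $M$ is a sum of martingale differences, and $\mathbb EM^2\le Kh^2(\frac32w\epsilon)^2(\frac32wS)^2$. This is item 2.

Smoothness gives $|B|\le\frac12Lh^2\sum_{j<n}\|G_j\|^2$. Therefore
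$$
\mathbb E|B|\le\frac98\,\theta w^2f\cdot\frac{\Lambda}{50K}\le\frac{\theta w^2f}{8000}.
$$
Finally, the expected length of the path is at most $\frac32hwSKf$. An escape requires length greater than $\epsilon/(2L)$, so Markov's inequality gives the last claim. ∎

Let $D(x)=\mathbb E[F(x)-F(\mathrm{Block}(x))]$. We call $x$ *settled* if $D(x)\le\theta/1000$.

**Lemma 5.** *A settled point has $\|\nabla F(x)\|\le\epsilon$. Each candidate is settled with probability at least $2/3$.*

**Proof.** Suppose $\|\nabla F(x)\|>\epsilon$. A block that does not escape has $n=K$. Hence $f\ge1-3wf/50$, and so $f\ge1/(2w)$. Lemma 4 gives
$$
D(x)\ge\theta w^2f\left(\tfrac14-\tfrac1{8000}\right)\ge\theta/10.
$$
Thus $x$ is not settled.

If $\|\nabla F(x)\|\le\epsilon$, then $D(x)\ge-\theta/8000$. So $D+\theta/8000$ is nonnegative everywhere. The decreases along $J$ successive blocks telescope, so a candidate has $\mathbb ED(x)\le\Delta/J\le\theta/4000$. By Markov's inequality, $D(x)+\theta/8000>9\theta/8000$ with probability at most $1/3$. ∎

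**Lemma 6.** *Let $\tau\le\theta/1000$. Test$(x)$ passes with probability at most $1/4$ if $\|\nabla F(x)\|>\epsilon$, and with probability at least $3/4$ if $x$ is settled.*

**Proof.** Write the average estimate as $\bar A+Y$, where $\bar A$ is the average of the $r$ drifts. Given the blocks, the error from the value oracle has mean at most $2\tau$ in absolute value and variance at most $2\nu^2/(rm)$. Therefore
$$
\mathbb E|Y|\le\frac{9\theta w^2\Lambda}{4\sqrt{Kr}}+\frac{\theta w^2}{8000}+2\tau+\sqrt{\frac{2\nu^2}{rm}}\le\frac{\theta w^2}{250}.
$$

Suppose $\|\nabla F(x)\|>\epsilon$ and the test passes. At least half of the blocks have $n=K$, so $\bar A\ge\theta w^2/8$. This forces $|Y|\ge\theta w^2/16$, which has probability at most $16/250$.

Suppose $x$ is settled. Then $w=1$ and $\mathbb E\bar A\le D(x)+\mathbb E|B|\le9\theta/8000$. The average estimate exceeds $\theta/16$ with probability at most $16(9/8000+1/250)<0.09$. More than half of the blocks escape with probability at most $6/50$. These two probabilities sum to less than $1/4$. ∎

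**Theorem 7.** *Assume (1), (3), (4) and $\tau\le\theta/1000$. With probability at least $1-\delta$, Select-SGD returns a point with $\|\nabla F(x)\|\le\epsilon$. Its expected numbers of gradient and value queries are, respectively,*
$$
O\!\left(\Lambda^2\left(\frac{L\Delta}{\epsilon^2}+\log\frac1\delta\right)\right)
\quad\text{and}\quad
O\!\left(\left(\Lambda+\frac{\nu^2}{\theta^2}\right)\log\frac1\delta\right).
$$

**Proof.** By Lemma 6 and Hoeffding's inequality, stage $i$ accepts a candidate with gradient norm above $\epsilon$ with probability at most $e^{-\ell_i/8}\le\delta2^{-i}$. These probabilities sum to at most $\delta$.

A settled candidate is rejected with probability at most $\delta2^{-i}$. By Lemma 5, each stage therefore terminates with probability at least $1/3$. In expectation there are $O(1)$ candidates and $O(\log(1/\delta))$ tests.

A candidate costs at most $JK=O(\Lambda^2L\Delta/\epsilon^2)$ gradients. A test costs at most $rK=O(\Lambda^2)$ gradients and $2rm=O(\Lambda+\nu^2/\theta^2)$ values. ∎

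We now return to Definition 1.

**Corollary 8.** *Suppose $\beta\le\epsilon/8$ or $\tau\le c\tau_*$. There is an $(\epsilon,\delta,1)$-correct algorithm with*
$$
T=O\!\left(T_*\left(1+\frac{\epsilon^2}{L\Delta}\log\frac1\delta\right)+\frac Qp\right).
$$
*Here $Q=0$ if $\beta\le\epsilon/8$, and otherwise*
$$
Q=O\!\left(\left(\frac{\beta}{\lambda\epsilon}+\frac{\nu^2}{\tau_*^2}\right)\log\frac1\delta\right).
$$

**Proof.** Let $\beta>\epsilon/8$. Replace each gradient query by an average of $\lceil1+\sigma^2/\beta^2\rceil$ queries, which takes $O(1+\sigma^2/(p\beta^2))$ rounds. The average satisfies (1) and (4) with $\sigma_0=\sqrt2\beta$ and $\sigma_1=0$. Thus $S\le10\beta$ and $\theta\ge\tau_*/500$. Apply Theorem 7, making the value queries of each test in parallel.

For $\beta\le\epsilon/8$ we use validation as in [11]. Proposition 3 produces, in $O(T_*)$ rounds, a candidate that has gradient norm at most $\epsilon/8$ with probability at least $2/3$. Let a test pass if an average of $\lceil1+64\sigma^2/\epsilon^2\rceil$ gradients has norm at most $\epsilon/2$. With probability at least $3/4$, this average is within $3\epsilon/8$ of $\nabla F(x)$. The proof of Theorem 7 now applies. ∎

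## 5. Lower Bounds for Arbitrary Algorithms

Fix a smooth nondecreasing function $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,1/2]$ and $s=1$ on $[1,\infty)$. All implicit constants in this section are absolute. In particular, they do not depend on the dimension.

### 5.1 A Chain with an Alignment Surplus

This subsection adapts the chain, soft projection and random embedding of Carmon et al. [7], together with the random masking of Arjevani et al. [2]. We give full proofs because we need an oracle that satisfies (1) with room to spare.

**Lemma 9.** *Let $u$ be uniform on the unit sphere of $\mathbb R^{d_1}$. Choose at most $n_0<d_1$ vectors, each determined by the inner products of $u$ with the earlier ones. Let $\Pi$ be the projection onto their span. Then $\mathbb E\|\Pi u\|^2\le n_0/(d_1-n_0)$.*

**Proof.** By Gram–Schmidt and padding, we may assume that exactly $n_0$ orthonormal vectors are chosen. Given the first $j$ inner products, the remaining component of $u$ is uniform on a sphere of radius at most $1$ in dimension $d_1-j$. So the next squared inner product has conditional mean at most $1/(d_1-j)$. Sum over $j$. ∎

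**Lemma 10.** *Let $\beta\ge C$, $\gamma\in(0,1]$ and $q=\beta^2/(\beta^2+\sigma^2)$. Let $N,p,k\ge1$ and $T'\ge0$ be integers with $T'\min\{1,pq\}\le N/10$. There is a random triple, consisting of a function $\Phi$, an oracle $H$ with mean $\bar H$, and a set $\mathcal X$, with the following properties.*

1. *$\Phi$ is $O(1)$-smooth, and $\Phi(0)-\inf\Phi\le13N\gamma^2$.*
2. *$H$ has bias at most $\beta/4$ and variance at most $\sigma^2$, and*
$$
\langle\bar H(x),\nabla\Phi(x)\rangle\ge\|\nabla\Phi(x)\|^2+\frac{\beta\gamma}{4}\mathbf 1_{\mathcal X}(x).
$$
3. *Suppose a $p$-processor algorithm queries $H$ and exact values of $\Phi$ for at most $T'$ rounds, and then returns at most $k$ points. With probability at least $4/5$, all its queries and outputs lie in $\mathcal X$.*

**Proof.** *The chain.* Let $a(t)=2\pi+4\arctan t$. For $v\in\mathbb R^N$, with $v_0=1$, define
$$
\phi(v)=\sum_{i=1}^N\left(2\int_{-\infty}^{-v_i}s(t)\,dt-s(v_{i-1})a(v_i)\right).
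$$
Then $\phi(0)\le0$ and $\phi\ge-4\pi N$. Omitting the last term when $i=N$, we have
$$
\partial_i\phi(v)=-2s(-v_i)-s(v_{i-1})a'(v_i)-s'(v_i)a(v_{i+1}).\tag{5}
$$
These partial derivatives are bounded, and the Hessian is tridiagonal with bounded entries.

All three terms in (5) are nonpositive. If $i$ is the first index with $v_i<1$, then $\partial_i\phi(v)\le-2$. The first term gives this when $v_i\le-1$, and the second gives it otherwise.

*The embedding.* Split $\mathbb R^{Nd_1}$ into $N$ blocks of dimension $d_1$. Choose $u_i$ independently and uniformly from the unit sphere of block $i$. Let $R=C_0\sqrt N$ for a large constant $C_0$, and put
$$
\Gamma(x)=\left(1-s\!\left(\frac{\|x\|}{2R}\right)\right)x.
$$
This map is the identity for $\|x\|\le R$ and has norm at most $2R$. Its Jacobian $\Gamma'$ has norm $O(1)$ and is $O(1/R)$-Lipschitz. Define
$$
v_i(x)=\langle u_i,\Gamma(x/\gamma)\rangle,\qquad
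\Phi(x)=\gamma^2\phi(v(x))+\tfrac12(\|x\|-\gamma R/2)_+^2.
$$
Then
$$
\nabla\Phi(x)=\gamma\,\Gamma'(x/\gamma)^{\mathsf T}\sum_i\partial_i\phi(v(x))\,u_i+(\|x\|-\gamma R/2)_+\frac{x}{\|x\|}.\tag{6}
$$
Since $\|\nabla\phi\|=O(\sqrt N)$, item 1 follows.

Let $t(x)$ be the largest $i\ge1$ with $|v_i(x)|>1/2$, or $0$ if there is none. By (5), only indices $i\le t(x)+1$ contribute to (6). Set $\mathcal X=\{x:t(x)<N\}$.

We claim that $\|\nabla\Phi\|\ge\gamma$ on $\mathcal X$. If $\|x\|\ge\gamma R$, the radial term in (6) has norm at least $\gamma R/2$, while the other term has norm $O(\gamma\sqrt N)$. The claim then holds for large $C_0$. If $\|x\|<\gamma R$, let $i$ be the first index with $v_i(x)<1$. It exists because $|v_N(x)|\le1/2$. Then
$$
\langle u_i,\nabla\Phi(x)\rangle\le-2\gamma+\gamma\max\{v_i(x),0\}\le-\gamma.
$$

*The oracle.* Outside $\mathcal X$, let $H=\nabla\Phi$. On $\mathcal X$, let $g$ be the vector (6) with the term $i=t(x)+1$ deleted, and define
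$$
\bar H=\nabla\Phi+\frac\beta4\cdot\frac{\nabla\Phi}{\|\nabla\Phi\|},\qquad
H=g+\frac{\xi}{q}(\bar H-g),\qquad \xi\sim\mathrm{Bernoulli}(q).
$$
We have $\|\bar H-g\|\le\beta/4+O(\gamma)\le\beta$. So the variance is at most $\beta^2(1-q)/q=\sigma^2$, and item 2 follows from the claim.

*The hiding argument.* Draw in advance one bit $\xi$ for each round and processor. Let $n_j$ count the rounds among the first $j$ that contain a bit equal to $1$. Then $\mathbb En_{T'}\le N/10$, so $n_{T'}<N$ with probability at least $9/10$. Fix such bits and the randomness of the algorithm.

Treat the outputs as queries of round $T'+1$. There are at most $\bar n=pT'+k$ queries in total. Abort the run, without answering round $j$, if a query of that round has $t(x)>n_{j-1}$. If the run is never aborted, all its points lie in $\mathcal X$.

Fix $i$ and condition on all $u_{i'}$ with $i'\ne i$. Consider the queries of the rounds $j$ with $n_{j-1}<i$. Every answer that precedes such a query has $t(x)+\xi\le n_{j-1}<i$. It therefore depends on $u_i$ only through the number $v_i(x)$. The same is true of the decision to abort. So Lemma 9 applies to the $i$-th blocks of the vectors $\Gamma(x/\gamma)$ at these queries.

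These blocks have norm at most $2R$. Thus $|v_i(x)|>1/2$ at one of these queries implies $\|\Pi u_i\|>1/(4R)$. An abort requires this for some $i$, so its probability is at most $16NR^2\bar n/(d_1-\bar n)$. For large $d_1$ this is at most $1/10$, which proves item 3. ∎

### 5.2 Hiding Large Gradients

Let $P\ge1$ be an integer, let $\beta\ge C$, and set
$$
\kappa=\frac{20\lambda}{\beta},\qquad \gamma=\frac{3\kappa}{P}.\tag{7}
$$
Both numbers are at most $1$. Take $(\Phi,H,\mathcal X)$ from Lemma 10, and add variables $y\in\mathbb R$ and $z\in\mathbb R^{d_2}$. The *reference pair* is
$$
F_0(x,y,z)=\Phi(x)+\tfrac12\|z\|^2,\qquad G_0=\big(H(\xi,x),\ \beta/4,\ z\big).
$$
It satisfies (1) and (2) everywhere.

Choose a set $\mathcal M$ of $k$ residues modulo $kP$. An integer $j$, and its cell $[j,j+1)$, is *marked* if its residue lies in $\mathcal M$. Define
$$
b_0(y)=s(y+1)s(2-y),\qquad b(y)=1-\prod_{j\text{ marked}}\big(1-b_0(y-j)\big).
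$$
The function $b_0$ equals $1$ on $[0,1]$ and vanishes outside $[-1/2,3/2]$. Hence $b$ takes values in $[0,1]$, equals $1$ on marked cells, and has first and second derivatives of size $O(1)$. Its integral over a period of length $kP$ is at most $2k$, so its mean satisfies $\bar b\le2/P$.

For a unit vector $u\in\mathbb R^{d_2}$, define
$$
\psi(y)=\kappa\int_0^y(b(t)-\bar b)\,dt,\qquad \omega(z)=\langle u,z\rangle e^{-\|z\|^2/2},
$$
$$
F(x,y,z)=F_0(x,y,z)+\psi(y)+2b(y)\omega(z).\tag{8}
$$
The sawtooth $\psi$ is periodic and satisfies $|\psi|\le2k\kappa$. If $P=1$, then $b\equiv1$ and $\psi\equiv0$. Also $|\omega|\le1$, and the gradient and Hessian of $\omega$ have norm $O(1)$. So $F_0$ and $F$ are both $L_0$-smooth for an absolute constant $L_0$, and their initial gaps are at most
$$
13N\gamma^2+8k.\tag{9}
$$

For a small $\zeta>0$, call $(x,y,z)$ *quiet* if $x\in\mathcal X$ and $|\langle u,z\rangle|\le\zeta\|z\|$. This condition does not involve $\mathcal M$. Define the oracle for $F$ by $G=G_0$ at quiet points and $G=\nabla F$ elsewhere.

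**Lemma 11.** *If $\zeta\le c\lambda/(\beta P)$, then $(F,G)$ satisfies (1) and (2). At every quiet point,*
$$
|F-F_0|\le|\psi|+2\zeta\le3k\kappa.
$$
*At every quiet point whose $y$-coordinate lies in a marked cell, $\|\nabla F\|>1$.*

**Proof.** Only quiet points need to be checked. We have $\nabla\omega=e^{-\|z\|^2/2}(u-\langle u,z\rangle z)$. So at a quiet point,
$$
|\omega|\le\zeta,\qquad \|\nabla\omega-e^{-\|z\|^2/2}u\|\le\zeta,\qquad |\langle z,\nabla\omega\rangle|\le2\zeta.
$$
The bound on $|F-F_0|$ follows. Uniformly in $z$, we also get
$$
\partial_yF=\kappa(b-\bar b)+O(\zeta),\qquad \langle z,\nabla_zF\rangle=\|z\|^2+O(\zeta),
$$
$$
\|\nabla_zF\|^2=\|z\|^2+4b^2e^{-\|z\|^2}+O(\zeta).\tag{10}
$$

The variance of $G$ is that of $H$. Its bias is at most $\beta/4+(\beta/4+1)+2+O(\zeta)\le\beta$. This proves (2).

For (1), we bound the contributions of $x$, $y$ and $z$ in that order. By (7), $\beta\gamma/4=15\lambda/P$ and $\beta\kappa/4=5\lambda$. Using $\lambda,\kappa\le1$ and $(b-\bar b)^2\le b+\bar b$, we obtain
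$$
\begin{aligned}
\langle\bar G,\nabla F\rangle-\lambda\|\nabla F\|^2
&\ge\frac{15\lambda}{P}+\big[5\lambda(b-\bar b)-\lambda(b+\bar b)\big]-4\lambda b-O(\beta\zeta)\\
&=\frac{15\lambda}{P}-6\lambda\bar b-O(\beta\zeta)\\
&\ge\frac{3\lambda}{P}-O(\beta\zeta)\ \ge\ 0.
\end{aligned}
$$

On a marked cell, $b=1$. Since $t+4e^{-t}\ge1+\ln4>2$ for $t\ge0$, equation (10) gives $\|\nabla F\|>1$. ∎

### 5.3 The Lower Bound

**Theorem 12.** *Let $\beta\ge C\epsilon$ and $L\Delta\ge Ck\epsilon^2$. Every $(\epsilon,\delta,k)$-correct algorithm with $p$ processors satisfies the following.*

1. *If $\tau>0$, then $T\ge cT_*$.*
2. *If $\tau\ge Ck\tau_*$, then $T\ge cT_*\,\delta^{-2/k}$.*
3. *Let $\nu>0$, $\delta<1/16$ and $0<\rho\le1/2$. Even for $\tau=0$,*
$$
Q\le c\rho^2\left(\frac{\nu}{k\tau_*}\right)^2\ln\frac1\delta
\quad\text{implies}\quad
T\ge cT_*\,\delta^{-2(1-\rho)^2/k}.
$$

**Proof.** *Scaling.* The map
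$$
F(\cdot)\ \longmapsto\ \frac{L_0\epsilon^2}{L}\,F\!\left(\frac{L}{L_0\epsilon}\,\cdot\right)
$$
turns $L_0$-smooth functions into $L$-smooth ones and multiplies gradients by $\epsilon$. When the oracles and parameters are scaled with it, the quantities $T_*$, $\beta/\epsilon$, $L\Delta/\epsilon^2$, $\tau/\tau_*$ and $\nu/\tau_*$ do not change. We may therefore assume $\epsilon=1$ and $L=L_0$. Then $\kappa=20L_0\tau_*$.

*Parameters.* Let $\delta_1=\delta$ in cases 1 and 2, and $\delta_1=\delta^{(1-\rho)^2}$ in case 3. In all cases $\delta_1<1/2$. In case 1 take $P=1$. Otherwise take
$$
P=\max\{1,\lfloor\delta_1^{-1/k}/6\rfloor\}\ge\delta_1^{-1/k}/12.
$$
We have
$$
\frac12\binom{kP}{k}^{-1}>\delta_1.\tag{11}
$$
This is immediate for $P=1$. For $P>1$ it follows from $2\binom{kP}{k}\le2(eP)^k<(6P)^k\le1/\delta_1$.

Let $N=\lfloor\Delta/(26\gamma^2)\rfloor$. Then $N\ge\Delta/(52\gamma^2)$, and the gap (9) is at most $\Delta$. We will prove
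$$
T>\frac{N}{100\min\{1,pq\}}.\tag{12}
$$
Since $1/\min\{1,pq\}\ge\frac12(1+\sigma^2/(p\beta^2))$, equations (7) and (12) give $T\ge cT_*P^2$. This implies all three statements.

Suppose that (12) fails. Apply Lemma 10 with $T'=\lfloor10T\rfloor$. Choose $\zeta$ as in Lemma 11, with $\zeta\le\tau/2$ in case 1. Choose $u$ and $\mathcal M$ uniformly, independently of each other and of the chain. Take $d_2\ge10(pT'+k)/\zeta^2$.

*The value oracles.* In cases 1 and 2, the reference instance returns $F_0$. The instance built on $F$ returns $F_0$ at quiet points and $F$ elsewhere. Lemma 11 shows that its error is at most $\tau$; in case 1 we use $\psi\equiv0$. In case 3, each instance returns its own function value plus independent Gaussian noise of variance $\nu^2$.

All these instances satisfy Definition 1. Let $\Pr_0$ and $\Pr_1$ denote probabilities for runs on $F_0$ and on $F$, including the random choice of the chain, $u$ and $\mathcal M$.

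*The reference run.* Let $\mathcal E$ be the event that the algorithm stops within $10T$ rounds and $10Q$ value queries, and that all its queries and outputs are quiet.

Under $\Pr_0$, each of the two cost limits is exceeded with probability at most $1/10$. By Lemma 10, the run cut off after $T'$ rounds leaves $\mathcal X$ with probability at most $1/5$. This run is independent of $u$. So each of its points violates $|\langle u,z\rangle|\le\zeta\|z\|$ with probability at most $1/(\zeta^2d_2)$, and some point does so with probability at most $1/10$. Hence $\Pr_0(\mathcal E)\ge1/2$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and every output lies in a marked cell. The reference run and $\mathcal E$ are independent of $\mathcal M$, and the outputs occupy at most $k$ residues. By (11),
$$
\Pr\nolimits_0(\mathcal E')\ge\frac12\binom{kP}{k}^{-1}>\delta_1.\tag{13}
$$
By Lemma 11, on $\mathcal E'$ every output has $\|\nabla F\|>1$. Correctness therefore gives
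$$
\Pr\nolimits_1(\mathcal E')\le\delta.\tag{14}
$$

*Cases 1 and 2.* The two instances give identical answers at quiet points. So $\Pr_1(\mathcal E')=\Pr_0(\mathcal E')$, which contradicts (13) and (14).

*Case 3.* Stop each run before answering any query that is not quiet or that would exceed a cost limit. This does not affect $\mathcal E'$. Let $Z$ be the likelihood ratio of $\Pr_0$ with respect to $\Pr_1$ for the stopped run.

Gradient answers have the same conditional law in both runs. Each value answer is Gaussian with variance $\nu^2$, and its two conditional means differ by at most $3k\kappa$. For $\alpha>1$, its factor in $Z$ has conditional $\alpha$-th moment at most $\exp(\alpha(\alpha-1)(3k\kappa)^2/(2\nu^2))$ under $\Pr_1$. There are at most $10Q$ such factors. By the assumption on $Q$,
$$
\mathbb E_1Z^\alpha\le\exp\!\left(\alpha(\alpha-1)\frac{45Qk^2\kappa^2}{\nu^2}\right)\le\delta^{-\alpha(\alpha-1)\rho^2}.
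$$
Take $\alpha=1/\rho$. Hölder's inequality and (14) give
$$
\Pr\nolimits_0(\mathcal E')\le(\mathbb E_1Z^\alpha)^{\rho}\,\Pr\nolimits_1(\mathcal E')^{1-\rho}\le\delta^{-\rho(1-\rho)}\delta^{1-\rho}=\delta_1.
$$
This contradicts (13). So (12) holds in every case. ∎

## 6. Tight Bounds for the Parallel Framework

### 6.1 The Accuracy Threshold

**Theorem 13.** *Let $\nu=0$, $\beta\ge C\epsilon$ and $L\Delta\ge C\epsilon^2$. The optimal number of rounds of an $(\epsilon,\delta,1)$-correct algorithm with $p$ processors is*
$$
\begin{cases}
\Theta(T_*/\delta^2)&\text{if }\tau\ge C\tau_*,\\[2pt]
\Theta(T_*)&\text{if }0<\tau\le c\tau_*\text{ and }\delta\ge e^{-L\Delta/\epsilon^2}.
\end{cases}
$$

**Proof.** The first case follows from Proposition 3 and item 2 of Theorem 12. The second follows from Corollary 8 and item 1 of Theorem 12. When $\nu=0$, the term $Q/p$ in Corollary 8 is dominated by the other term. ∎

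Together with the case $\beta\le\epsilon/8$ of Corollary 8, this identifies the critical accuracy
$$
\epsilon_*=\min\left\{\beta,\ \left(\frac{L\beta\tau}{\lambda}\right)^{1/3}\right\}.
$$
For $\epsilon\ge C\epsilon_*$, confidence costs at most an additive logarithmic term. For $\epsilon\le c\epsilon_*$, it costs a factor $\delta^{-2}$. In the latter range, letting $\delta\to0$ shows that no algorithm of finite cost is always correct, even when both oracles are deterministic.

### 6.2 Can Selection Improve Fu's Bound?

With the best step-size factor, Fu's constant $U$ is of order $\sigma_0\sqrt{L\Delta}/\lambda$. Corollary 14 shows that the whole expression $U/(\delta\sqrt T)$ is optimal for a returned point, for every number of processors.

**Corollary 14.** *Let $\sigma_0>0$, $\tau\in(0,\infty]$ and*
$$
\epsilon^2=\frac{c\,\sigma_0\sqrt{L\Delta}}{\lambda\,\delta\sqrt T}.
$$
*Assume $T$ is large enough that $\epsilon\le c\min\{\sigma_0,\sqrt{L\Delta},(L\sigma_0\tau/\lambda)^{1/3}\}$. Consider any algorithm that returns one point after at most $T$ rounds. There is an instance with a deterministic $(\lambda,\sigma_0,0)$-gradient and value error at most $\tau$ on which the returned point has $\|\nabla F(x)\|>\epsilon$ with probability greater than $\delta$.*

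**Proof.** Take $\beta=\sigma_0$, $\sigma=\nu=0$ and $k=1$. The choice of $\epsilon$ gives $T\le c^2T_*/\delta^2$. For small $c$, item 2 of Theorem 12 shows that the algorithm is not $(\epsilon,\delta,1)$-correct. ∎

In Fu's refined framework, Select(.) receives a fixed fraction of each stage because exact evaluation of $F$ may be expensive. Corollary 15 limits what noisy evaluations can do within such a budget.

**Corollary 15.** *Let $\nu>0$, $\beta\ge C\epsilon$, $L\Delta\ge C\epsilon^2$ and $\delta<1/16$. Even with unbiased values, every $(\epsilon,\delta,1)$-correct algorithm has*
$$
T\ge c\min\left\{\frac{T_*}{\delta^2},\ \frac{\nu^2L^2\beta^2}{p\,\lambda^2\epsilon^6\ln(1/\delta)}\right\}.
$$

**Proof.** Apply item 3 of Theorem 12 with $\rho=1/\ln(1/\delta)$. If its condition on $Q$ holds, then $T\ge cT_*\delta^{-2(1-\rho)^2}\ge ce^{-4}T_*/\delta^2$. Otherwise the second bound follows from $Q\le pT$. ∎

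When all other parameters are fixed, the first term is the smaller one for all sufficiently small $\epsilon$. Proposition 3, which uses no function values, is then optimal up to a constant factor.

## 7. Conclusions and Future Developments

We have determined, up to constants, how accurately function values must be known for selection to improve the confidence of SGD with aligned gradients. The threshold is $\lambda\epsilon^3/(L\beta)$. With errors above it, a random SGD iterate is optimal in every parameter, including the failure probability and the number of processors. With errors below it, testing short blocks of SGD steps removes the factor $\delta^{-2}$.

Several questions remain. First, our hard instances are high-dimensional. In fixed dimension, finite differences provide another test, and the tradeoff should change. Second, Select-SGD uses the problem parameters, and we do not know whether the same threshold can be reached without them. Third, our lower bound for lists of $k$ points assumes $\tau\ge Ck\tau_*$, and the factor $k$ may not be necessary.
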